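# The Minimax Risk of Loss-Based Estimation of Covariate-Averaged Parameters, with a Single Loss for the Natural Direct Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted and debiased estimators are built from nuisance functions fitted by minimizing bounded losses. Zheng and van der Laan (2012) showed that the choice of losses matters: for the natural direct effect, nested regressions and a classifier can replace the mediator density. We determine what the best choice can achieve.

We consider any bounded parameter that averages, over unrestricted baseline covariates, a function of the conditional law of the remaining variables. These variables take finitely many values, but our constants do not depend on how many. The analyst has $n$ observations and submits $s$ successive $[0,1]$-valued losses to a nonparametric learner, about which only an excess risk guarantee $\tau$ is known. We show that the minimax risk over all losses and all estimators equals a modulus of continuity, up to a factor of 16. No differentiability, positivity or convexity is assumed.

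For a Lipschitz parameter on a convex model of conditional laws, one loss gives the rate $\tau+n^{-1/2}$ if and only if the parameter is a difference of two Bayes risks of bounded losses. In general, $s$ nested losses can be replaced by one with tolerance $(\tau/4)^s$, and the exponent is sharp. For bounded outcomes and weights, we construct a single loss for all the nuisance functions of the natural direct effect, or of any sequential regression formula. For randomized interventional effects, no fixed number of bounded losses gives consistency uniformly in the numbers of mediator and confounder levels.

**KEYWORDS:** natural direct effects, loss-based learning, targeted learning, sequential regression, structure-agnostic estimation, minimax risk, Bayes risk, elicitability

## 1 Introduction

Estimators of causal effects usually begin by fitting several features of the data distribution with flexible learning algorithms. In targeted maximum likelihood estimation (van der Laan and Rubin (2006)) and in debiased machine learning (Chernozhukov et al. (2018)), these fits are combined so that the bias is of second order in their errors. For squared error losses, this means that the bias is at most a constant times the excess risks of the fits.

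The parameter does not dictate which features should be fitted. The natural direct effect of Robins and Greenland (1992) and Pearl (2001) is an instructive case. Its efficient score, obtained by Tchetgen Tchetgen and Shpitser (2012), contains the conditional density of the mediator. Zheng and van der Laan (2012), working with uniformly bounded losses, observed that this density can be dispensed with. They fit a classifier for the exposure given the mediator and covariates, and a second regression whose loss depends on the fitted outcome regression. Related reparametrizations were later found for ordered mediators (Zhou (2022)), hidden variable graphs (Guo and Nabi (2024)) and interventional effects (Rudolph, Williams, and Díaz (2022), Liu, Williams, Rudolph, and Díaz (2024)). Each was tailored to its parameter. This leaves open which parameters admit such a construction, how well the best construction performs, and what is gained by letting one loss depend on an earlier fit.

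Existing optimality theory takes the nuisance functions as given. Balakrishnan, Kennedy, and Wasserman (2023) introduced structure-agnostic minimax bounds, in which only the accuracy of specified pilot estimators is known. Jin and Syrgkanis (2024, 2025) obtained sharp bounds for treatment effects and wider classes of functionals. Such a lower bound does not exclude that a different set of losses would do better.

In this article the losses are part of what is optimized. Theorem 1 gives the resulting minimax risk within a factor of 16, for every bounded covariate-averaged parameter of finitely-valued variables, every number of nested stages, and every sample size. It also shows that the sample mean of a suitable function of the data and the fits is always optimal to this order. Theorems 2 and 3 characterize when a single loss gives a second-order bias, and how much nesting can help. Theorems 4 and 5 apply the theory to mediation.

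Section 2 formulates the problem and section 3 states the general results. The natural direct effect is treated in section 4. Section 5 discusses the closest existing methods and the ideas borrowed from them. Section 6 treats interventional effects, and section 7 records the limitations. Proofs are in the appendices.

## 2 Loss-Based Estimation of a Covariate-Averaged Parameter

### 2.1 Statistical Parameter

We observe $n$ i.i.d. copies of $O=(W,X)\sim P$. The covariate $W$ lies in $[0,1]$. No smoothness in $W$ is assumed, so this covers any standard Borel covariate. The variable $X$ lies in a finite set $\mathcal X$. For vectors $p,v$ indexed by $\mathcal X$, write $pv=\sum_xp(x)v(x)$. We write $Pf$ for an expectation and $P_nf$ for a sample mean.

Let $p_w$ be the law of $X$ given $W=w$. Fix a nonempty Borel set $\mathcal C$ of laws on $\mathcal X$ and a bounded Borel function $\varphi:\mathcal C\to\mathbb R$. The model consists of all $P$ with $p_W\in\mathcal C$ almost surely, and the parameter is

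$$\Psi(P)=E\,\varphi(p_W).$$

For the natural direct effect, $X=(A,Z,Y)$ comprises a binary exposure, a mediator and an outcome, and

$$\varphi(p)=\sum_z\{E_p(Y\mid A=1,z)-E_p(Y\mid A=0,z)\}\,p(z\mid A=0).\tag{1}$$

Positivity conditions, if any, are expressed through $\mathcal C$. Other examples include average treatment effects, longitudinal g-formulas, optimal treatment values and covariate-adjusted bounds on unidentified effects.

### 2.2 Losses, Learners and Procedures

A *loss* is a countable family of vectors $\ell(\theta)\in[0,1]^{\mathcal X}$, indexed by $\theta\in\Theta$. Its *Bayes risk* and *regret* are

$$H(p)=\inf_\theta p\ell(\theta),\qquad r(\theta,p)=p\ell(\theta)-H(p).$$

Let $\mathcal H$ be the set of all Bayes risks of such losses. One value of $\theta$ may encode entire functions, such as a regression of $Y$ on $Z$. Countability only avoids measurability questions, since a continuous index can be replaced by a dense subset.

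A *query* assigns a loss to each $w$, measurably and with a common index set. A *fit* is a measurable map $w\mapsto\theta(w)$. Its *excess risk* is $E\,r_W(\theta(W),p_W)$, where $r_w$ is the regret of the loss assigned to $w$. Regression, classification and Riesz regression on $W$ and any part of $X$ all have this form, provided their losses are bounded. Weights and pseudo-outcomes are allowed.

An *$s$-stage procedure* sees the sample, submits $s$ queries in turn, receives a fit for each, and reports an estimate $\hat\psi$. Each query may depend on the sample, a random seed and all earlier fits.

A *learner* for $P$ maps the queries submitted so far to a fit for the latest one, with excess risk at most $\tau_t>0$ at stage $t$. It sees the sample only through the queries, as when it is trained on a separate fold. With $\tau=(\tau_1,\dots,\tau_s)$, define

$$R_s(\tau,n)=\inf_{\text{procedures}}\ \sup_{P,\ \text{learners}}E|\hat\psi-\Psi(P)|.$$

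A scalar $\tau$ means that all stages have the same tolerance.

### 2.3 A Modulus of Continuity

A *comparison* is a finitely supported law of $(B,C_1,\dots,C_s,p)$ such that $B\in\{0,1\}$ is a fair coin, $p\in\mathcal C$, and each $C_t$ determines $C_{t-1}$. Here $C_0$ is constant. Given these variables, draw $X$ from $p$.

The two values of $B$ label two populations. The variable $C_t$ is the part of the covariate information that has been uncovered after $t$ stages. Put $q_t=E(p\mid C_t)$, and let $\lambda_\beta$ be the law of $(C_s,X)$ given $B=\beta$. Define

$$
\begin{aligned}
G&=E\{\varphi(p)\mid B=1\}-E\{\varphi(p)\mid B=0\},\\
V_t&=E\Big[\sup_{H\in\mathcal H}E\{H(q_t)-H(p)\mid C_{t-1}\}\Big],\\
\Delta&=\sum_{c,x}\frac{\{\lambda_1(c,x)-\lambda_0(c,x)\}^2}{\lambda_1(c,x)+\lambda_0(c,x)},
\end{aligned}
$$

with $0/0=0$. Thus $G$ is the difference in the parameter between the populations. The quantity $V_t$ is the largest predictive value of the information missing from $C_t$, over losses chosen with knowledge of $C_{t-1}$. The divergence $\Delta$ measures how well the uncovered data distinguish the populations. The modulus is

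$$\omega_s(\tau,\delta)=\sup\{G:\ V_t\le\tau_t\text{ for all }t,\ \Delta\le\delta\}.\tag{2}$$

**Lemma 1.** ***Properties of the modulus***

*(i) The set $\mathcal H$ is convex and compact in the supremum norm. The function $\omega_s$ is nonnegative, nondecreasing and concave on $[0,\infty)^{s+1}$.*

*(ii) If $p_0,\dots,p_J$ is a $\mathcal C$-valued martingale on a finite probability space, with filtration $(\mathcal F_j)$, then*

$$\omega_1\Big(\frac1{2J},0\Big)\ge\frac1J\sum_{j=1}^JE\big|E\{\varphi(p_j)\mid\mathcal F_{j-1}\}-\varphi(p_{j-1})\big|.$$

The proof is in App1. The martingale in (ii) describes adjustment for more and more covariates. The modulus is large if the adjusted parameter can keep moving during this process.

## 3 Optimal Estimation over All Choices of Losses

### 3.1 The Minimax Risk

**Theorem 1.** *For every finite $\mathcal X$, every $\mathcal C$ and bounded $\varphi$ as in section 2.1, all $s,n\ge1$ and all $\tau\in(0,\infty)^s$,*

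$$\frac1{16}\,\omega_s(\tau,1/n)\ \le\ R_s(\tau,n)\ \le\ \omega_s(\tau,1/n).\tag{3}$$

*The lower bound also holds if any fixed finite number of queries may be submitted at each stage.*

*For every $\varepsilon>0$, risk at most $\omega_s(\tau,1/n)+\varepsilon$ is achieved by a procedure of the following form. Its queries do not depend on the sample. The loss at stage $t$ depends on $w$ only through $\theta_1(w),\dots,\theta_{t-1}(w)$. For a constant $\gamma$ and a bounded function $D$, its estimate is*

$$\hat\psi=\gamma+\frac1n\sum_{i=1}^nD\big(\theta_1(W_i),\dots,\theta_s(W_i),X_i\big).\tag{4}$$

The proof is in App2. The theorem shows that the familiar architecture of nested fits followed by a sample mean loses at most a constant factor. This remains true when the parameter has no influence function or an infinite efficiency bound.

**Remark on restricted losses:** *The proof uses only the convexity and compactness of $\mathcal H$. Suppose the losses at stage $t$ must have their Bayes risks in a nonempty closed convex set $\mathcal H_t\subset\mathcal H$. Then (3) holds with $\mathcal H_t$ in the definition of $V_t$. Taking singletons gives the minimax risk for prescribed losses with separate accuracy guarantees.*

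### 3.2 Parameters with a Second-Order Bias

Define

$$\Gamma(\varphi)=\sup_{\tau>0,\,n\ge1}\frac{R_1(\tau,n)}{\tau+n^{-1/2}}.$$

When $\Gamma(\varphi)$ is finite, excess risk of order $n^{-1/2}$ for a single loss gives root-$n$ estimation. For squared error, this is the usual $n^{-1/4}$ requirement on the nuisance functions. Let $\operatorname{Lip}(\varphi)$ be the Lipschitz constant of $\varphi$ in total variation, and put

$$\|\varphi\|_{\mathcal H}=\inf\{b\ge0:\ \varphi=\gamma+b(H_1-H_2)\text{ on }\mathcal C,\text{ for some }\gamma\in\mathbb R,\ H_1,H_2\in\mathcal H\}.$$

**Theorem 2.** *In the setting of theorem 1, $\Gamma(\varphi)$ and $\operatorname{Lip}(\varphi)$ are both at most $2\|\varphi\|_{\mathcal H}$. If $\mathcal C$ is convex, then conversely*

$$\|\varphi\|_{\mathcal H}\le3\operatorname{Lip}(\varphi)+24\,\Gamma(\varphi).$$

The proof is in App3. A Lipschitz parameter on a convex $\mathcal C$ therefore has the one-stage rate $\tau+n^{-1/2}$ exactly when it is a difference of two Bayes risks of bounded losses. In that case it suffices to fit both losses and subtract their validation risks. The constants are absolute, so the theorem also determines how the error grows with the size of $\mathcal X$, up to the Lipschitz term.

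### 3.3 The Value of Nesting

**Theorem 3.** *(i) In the setting of theorem 1, for $0<\tau\le1$,*

$$R_1\big((\tau/4)^s,n\big)\le16\,R_s(\tau,n).$$

*(ii) For all integers $s\ge1$ and $m\ge2$, there is a problem with $\varphi\in\{0,1\}$ such that, for all $n$ and $\tau$,*

$$R_s(\tau,n)\le4sm\tau+n^{-1/2},\qquad R_1(m^{-s},n)\ge1/16.$$

The proof is in App4. Consider a family of problems, such as one estimand with mediators of all finite sizes. By (i), if some fixed number of stages gives uniform consistency over the family as $\tau\to0$ and $n\to\infty$, then one stage does too.

Nesting can nevertheless relax the required accuracy polynomially. For $0<s'<s$, take $m$ of order $\tau^{-s'/s}$ in (ii). The $s$-stage risk then tends to zero, while one stage fails even at a tolerance of order $\tau^{s'}$. Hence the exponent in (i) cannot be reduced.

## 4 A Single Loss for the Natural Direct Effect

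### 4.1 Construction of the Loss

Theorem 2 raises the question whether the mediation formula is a difference of Bayes risks, with bounds that do not depend on the mediator space. Adding up the nested squared errors does not produce a suitable loss, because the outer error pulls the inner regression away from its true value. We give a construction that works for all sequential regressions. In this subsection and in theorem 4, the sample space is arbitrary.

Let $Y\in[0,1]$. Let $S_1,\dots,S_K$ be functions of $O$ such that $S_{k+1}$ determines $S_k$. Let $I_1,\dots,I_K$ be indicators with $P(I_k=1\mid S_k)>0$ almost surely, and put $I_0=1$. Starting from $Q_{K+1,0}=Y$, define

$$Q_{k,0}=E(Q_{k+1,0}\mid S_k,I_k=1),\qquad \rho_{k,0}=\frac{P(I_{k-1}=1\mid S_k)}{P(I_k=1\mid S_k)},\qquad\Psi(P)=PQ_{1,0}.$$

This covers the longitudinal g-formula (Bang and Robins (2005)) and path-specific effects with ordered mediators. The mediation formula for $E\,Y(1,Z(0))$ is the case

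$$K=2,\quad S_1=W,\quad S_2=(W,Z),\quad I_1=1-A,\quad I_2=A.\tag{5}$$

Assume that, for some $\kappa\ge1$, all products $\rho_{j,0}\cdots\rho_{k,0}$ with $j\le k$ are almost surely at most $\kappa$. A *candidate* $\theta=(Q_k,\rho_k)_{k\le K}$ consists of functions $Q_k(S_k)\in[0,1]$ and $\rho_k(S_k)\ge0$ that obey the same product bounds. Write $\theta_0$ for the true candidate. Set

$$U_{K+1}=I_KY,\qquad U_k=I_{k-1}Q_k+\rho_k(U_{k+1}-I_kQ_k).$$

With $\Lambda=4K^2\kappa^2$, define the loss

$$\mathcal L(\theta)=\sum_{k=1}^K\big\{I_kQ_k^2-2Q_kU_{k+1}\big\}+\Lambda\sum_{k=1}^K\big\{I_k\rho_k^2-2I_{k-1}\rho_k\big\}.\tag{6}$$

It contains no unknown quantity and no preliminary fit. All components of $\theta$, including those inside $U_{k+1}$, are optimized together.

### 4.2 Properties of the Resulting Estimator

Write $\|f\|_k^2=PI_kf^2$, and put

$$\mathcal E(\theta)=P\mathcal L(\theta)-P\mathcal L(\theta_0),\qquad e(\theta)=\sum_k\big\{\|Q_k-Q_{k,0}\|_k^2+\Lambda\|\rho_k-\rho_{k,0}\|_k^2\big\}.$$

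**Theorem 4.** *Under the assumptions of section 4.1, every candidate satisfies $|\mathcal L(\theta)|+|U_1(\theta)|\le19K^3\kappa^4$ and*

$$\tfrac12e(\theta)\le\mathcal E(\theta)\le\tfrac32e(\theta),\qquad|PU_1(\theta)-\Psi(P)|\le\frac{\mathcal E(\theta)}{2K}.\tag{7}$$

*In particular, $\theta_0$ minimizes $P\mathcal L$, and*

$$\Psi(P)=\min_\theta P\{\mathcal L(\theta)+U_1(\theta)\}-\min_\theta P\mathcal L(\theta).\tag{8}$$

*If $P$ is fixed and $\hat\theta$ is fitted on independent data with $\mathcal E(\hat\theta)=o_P(n^{-1/2})$, then*

$$P_nU_1(\hat\theta)-\Psi(P)=(P_n-P)U_1(\theta_0)+o_P(n^{-1/2}).$$

The proof is in App5. In case (5), $U_1(\theta_0)-\Psi(P)$ is the efficient score of Tchetgen Tchetgen and Shpitser (2012). By (7), entire vectors of nuisance fits can be compared on a single validation criterion, whose excess risk controls the bias of the final estimate.

The natural direct effect is the difference between case (5) and the case $K=1$, $S_1=W$, $I_1=1-A$. The sum of the two losses therefore serves for it.

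**Corollary 1.** *Let $\varphi$ be (1), with binary $Y$ and a finite mediator space. Let $\kappa\ge3$, and let $\mathcal C$ consist of the conditional laws satisfying the assumptions of section 4.1 in case (5). There is an absolute constant $C$ such that, for all $s,n\ge1$ and $0<\tau\le1$,*

$$\frac{\tau+n^{-1/2}}{192}\le R_s(\tau,n)\le C\kappa^4(\tau+n^{-1/2}).$$

For fixed $\kappa$, then, no reparametrization and no amount of nesting improves the order of the bias beyond $\tau$. One loss attains this order for mediators of every size.

## 5 Relation to Existing Methodologies

### 5.1 Moduli and Structure-Agnostic Bounds

Donoho and Liu (1991) related minimax risks to a Hellinger modulus. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtained nearly optimal estimators from two-point bounds by convex duality. Once the losses are fixed, the last step of our upper bound is an argument of that kind. The new step is a recursive duality that produces the losses themselves.

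The quantities $V_t$ compare information through Bayes risks, following Blackwell (1953) and Le Cam (1964). Hiding structure in many small covariate cells, as our lower bound does, follows Robins and Ritov (1997).

Our learner offers only an accuracy guarantee, as in Balakrishnan et al. (2023). Gu, Yin, Cai, and Fan (2026) and Hu and Simchi-Levi (2026) study partially linear models when the approximation and stochastic errors of the learner's function class can be separated. That is additional information, to which our lower bound does not apply.

### 5.2 Bayes Risks and Elicitation

Williamson, Gilbert, Simon, and Carone (2023) use the fact that a difference of optimal risks needs no further debiasing. This is the easy direction of theorem 2, and our contribution is the converse. Differences of convex functions go back to Hartman (1959). Their approximation properties are linked to Banach space geometry by Cepedello Boiso (1998) and Raja (2008), whose work suggested this characterization to us.

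The loss (6) combines doubly robust pseudo-outcomes (Rubin and van der Laan (2007), Luedtke, Sofrygin, van der Laan, and Carone (2017)) with least squares fitting of ratios (Kanamori, Hido, and Sugiyama (2009)). Those pseudo-outcomes are normally computed from earlier fits and then held fixed. Minimizing over them jointly parallels the joint elicitation of a Bayes action and its Bayes risk in Fissler and Ziegel (2016) and Frongillo and Kash (2021).

## 6 Extension to Randomized Interventional Effects

Suppose that a variable $L$ affected by exposure confounds the mediator and the outcome. Natural effects are then commonly replaced by interventional effects (VanderWeele, Vansteelandt, and Robins (2014)). With $X=(A,L,Z,Y)$ and binary $Y$, their basic component is

$$\varphi(p)=\sum_{l,z}E_p(Y\mid A=1,l,z)\,p(l\mid A=1)\,p(z\mid A=0).\tag{9}$$

Let $\mathcal C$ consist of the laws with $p(A=1)=1/2$ and, for all $l,z$,

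$$\tfrac12\,p(l,z\mid A=1)\le p(l\mid A=1)\,p(z\mid A=0)\le2\,p(l,z\mid A=1).\tag{10}$$

Thus exposure is randomized and the mediator weights lie between $1/2$ and $2$.

**Theorem 5.** *Consider the parameter (9) on this model.*

*(i) For every $s\ge1$ and $0<\tau\le1$, there are finite spaces for $L$ and $Z$ on which $R_s(\tau,n)\ge1/3000$ for all $n$.*

*(ii) If $L,Z\in\{-1,1\}^d$ with $d$ odd, and $0<\tau\le1/(4d)$, then $R_1(\tau,n)\ge\tau\sqrt d/68$ for all $n$.*

The proof is in Appendix B. The spaces in (i) are extremely large. Part (ii) shows that the one-stage bias already grows in moderate dimension.

The theorem does not contradict Rudolph et al. (2022) or Liu et al. (2024), whose estimators rely on accurate density ratios or conditional permutations. It shows that the required accuracy cannot be deduced, uniformly in dimension, from excess risk guarantees for a fixed number of queries.

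## 7 Summary and Concluding Remarks

The best accuracy attainable from bounded losses, for a covariate-averaged parameter, is the modulus (2) up to an absolute constant. The natural direct effect with bounded weights needs only one loss, whatever the size of the mediator space. Its interventional analogue cannot be handled uniformly by any fixed number of bounded losses.

These results have three main limitations.

1. The general theorems take $X$ to be finitely valued. They cover losses of one observation whose minimizer may vary freely with $W$.
2. A common tolerance treats all bounded losses as equally easy to minimize. This strengthens the lower bounds. An upper bound, however, is useful only if a real algorithm attains the tolerance for the loss in question.
3. The losses in theorem 1 come from an existence argument and may depend on $\tau$ and $n$. The loss (6) is explicit and needs no such tuning, but it is not convex in general.

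## Appendix A

We use the following consequence of the minimax theorem (Sion (1958)).

**(S)** *Consider a family of continuous concave functions on a compact convex set. If every finite convex combination of them has a nonnegative maximum, then there is a point at which all of them are nonnegative.*

For a finite family, (S) follows by exchanging the maximum with the minimum over the weights. Compactness gives the general case.

### App1. Proof of lemma 1

A weighted average of two losses, indexed by pairs $(\theta_1,\theta_2)$, has the weighted average of their Bayes risks as its Bayes risk. Hence $\mathcal H$ is convex.

Members of $\mathcal H$ are concave, take values in $[0,1]$, and are 1-Lipschitz in total variation. By the Arzelà–Ascoli theorem, it remains to show that $\mathcal H$ is closed. Suppose $H_j\to H$ and fix $p$. Loss vectors that are nearly optimal at $p$ for $H_j$ have a limit point $v_p\in[0,1]^{\mathcal X}$. It satisfies $pv_p=H(p)$ and $qv_p\ge H(q)$ for all $q$. A countable dense subset of $\{v_p\}$ is then a loss with Bayes risk $H$.

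A constant comparison has $G=V_t=\Delta=0$, so $\omega_s\ge0$. Monotonicity is immediate. For concavity, mix two comparisons and record in $C_1$ which one was drawn. Then $G$, $\Delta$ and $V_2,\dots,V_s$ equal the corresponding weighted averages, and $V_1$ is at most the weighted average.

For (ii), draw $j$ uniformly from $\{1,\dots,J\}$, and let $C_1$ record $j$ and the atom of $\mathcal F_{j-1}$. Take $B$ independent of everything. Set $p=p_j$ for one value of $B$ and $p=p_{j-1}$ for the other. On each value of $C_1$, choose the assignment that makes the contribution to $G$ nonnegative. Then $G$ is the stated average.

The martingale property gives $q_1=p_{j-1}$ and $\Delta=0$. Finally,

$$V_1=\sup_H\frac1{2J}\sum_jE\{H(p_{j-1})-H(p_j)\}\le\frac1{2J}.\qquad\square$$

### App2. Proof of theorem 1

**Upper bound.** By lemma 1, $\omega_s$ has a supporting affine function at the interior point $(\tau,1/n)$. Its slopes and intercept are nonnegative. After increasing the last slope slightly, we obtain $a,b_t\ge0$ and $c>0$ such that every comparison satisfies

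$$G\le a+\sum_tb_tV_t+c\Delta,\qquad\text{while}\qquad a+\sum_tb_t\tau_t+\frac cn\le\omega_s(\tau,1/n)+\varepsilon.\tag{11}$$

Let $\sigma$ denote a nonzero, finitely supported, nonnegative measure on pairs $(B,p)\in\{0,1\}\times\mathcal C$. Write $|\sigma|$ for its mass, $u_\beta=\int I(B=\beta)\,p\,d\sigma$, and $u=u_0+u_1$. Put

$$J_H(\sigma)=|\sigma|H(u/|\sigma|)-\int H(p)\,d\sigma,\qquad\delta(\sigma)=2\sum_x\frac{\{u_1(x)-u_0(x)\}^2}{u(x)}.$$

The map $H\mapsto J_H(\sigma)$ is linear and continuous.

A *tree of height 0* is a single measure $\sigma$. Its root is $\sigma$ and its cost is $c\,\delta(\sigma)$. For $1\le h\le s$, a *tree of height $h$* is a finite nonempty list of trees $T_i$ of height $h-1$. If these have roots $\sigma_i$, its root is $\sum_i\sigma_i$ and

$$\operatorname{cost}(T)=\sum_i\operatorname{cost}(T_i)+b_{s-h+1}\max_{H\in\mathcal H}\sum_iJ_H(\sigma_i).$$

The cost is homogeneous of degree one in the measures. It is also subadditive when two lists are concatenated.

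Comparisons correspond to trees of height $s$ whose root gives mass $1/2$ to each value of $B$. The nodes at depth $t$ are the values of $C_t$, and the cost of the tree is $\sum_tb_tV_t+c\Delta$.

Call a real function $f(B,p)$ *feasible at height $h$* if

$$\int f\,d\sigma+\operatorname{cost}(T)\ge0$$

for every tree $T$ of height $h$, where $\sigma$ is its root.

*Step 1. For some constant $\gamma$, the function $f_\gamma=a-2(2B-1)\{\varphi(p)-\gamma\}$ is feasible at height $s$.*

Put $F(T)=\int f_0\,d\sigma+\operatorname{cost}(T)$ and $\iota(T)=\int(2B-1)\,d\sigma$. By (11) and homogeneity, $F(T)\ge0$ whenever $\iota(T)=0$. By concatenation, $F(T)+F(T')\ge0$ whenever $\iota(T)=1$ and $\iota(T')=-1$. Trees of both kinds exist, so there is a finite $\gamma$ with

$$\sup_{\iota(T)=1}\{-F(T)\}\le2\gamma\le\inf_{\iota(T')=-1}F(T').$$

Homogeneity now gives $F(T)+2\gamma\iota(T)\ge0$ for every $T$, which is the claim.

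*Step 2. If $f$ is feasible at height $h\ge1$, there is a loss with regret $r$ such that $f+b_{s-h+1}r(\theta,\cdot)$ is feasible at height $h-1$ for every $\theta$.*

To each tree $T$ of height $h-1$, with root $\sigma$, attach the continuous affine function

$$H\mapsto\int f\,d\sigma+\operatorname{cost}(T)+b_{s-h+1}J_H(\sigma).$$

Take a finite convex combination of these functions. Rescaling the trees by the positive weights and listing them gives a tree of height $h$. Feasibility of $f$ for that tree says that the combination has a nonnegative maximum. By (S), a single $H$ makes all the functions nonnegative.

Choose a loss $\ell$ with Bayes risk $H$. For every $\theta$,

$$\int r(\theta,p)\,d\sigma=u\ell(\theta)-\int H\,d\sigma\ge J_H(\sigma).$$

This proves the claim.

*Step 3. If $f$ is feasible at height 0, there is a vector $D\in[-2c,2c]^{\mathcal X}$ such that, for all $(B,p)$,*

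$$f(B,p)+2(2B-1)\,pD-\frac{pD^2}{2c}\ge0.\tag{12}$$

Here $D^2$ is the coordinatewise square. Maximizing one coordinate at a time gives

$$\max_{D\in[-2c,2c]^{\mathcal X}}\Big\{2(u_1-u_0)D-\frac{uD^2}{2c}\Big\}=c\,\delta(\sigma).$$

The left side of (12) is concave in $D$. Its average under a finitely supported probability $\sigma$ has maximum $\int f\,d\sigma+c\,\delta(\sigma)\ge0$. So (S) applies.

*Step 4. The procedure.*

Start from $f_\gamma$ and apply step 2 repeatedly. For each $t$ and each sequence $(\theta_1,\dots,\theta_{t-1})$, this gives a loss with regret $r_t$. For each full sequence, step 3 gives a vector $D=D(\theta_1,\dots,\theta_s,\cdot)$. There are countably many sequences, so these choices are measurable. Using (12) for both values of $B$, we obtain

$$2|\gamma+pD-\varphi(p)|+\frac{pD^2}{2c}\le a+\sum_tb_t\,r_t(\theta_t,p)\qquad\text{for all }p\in\mathcal C.\tag{13}$$

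Submit these losses in turn and use the estimate (4). Evaluate (13) at $p_W$ and at the fitted values, and average over $W$. The bias of (4) then satisfies

$$|\text{bias}|+\frac{PD^2}{4c}\le\frac12\Big(a+\sum_tb_t\tau_t\Big).$$

The fits do not depend on the sample. Hence the standard deviation of (4) is at most

$$(PD^2/n)^{1/2}\le\frac{PD^2}{4c}+\frac cn.$$

By (11), the risk is at most $\omega_s(\tau,1/n)+\varepsilon$. This argument applies to any fixed fits whose excess risks are at most $\tau_t$, however they were obtained.

**Lower bound.** Fix a comparison with $G\ge0$, $V_t\le\tau_t/4$ and $\Delta\le1/(4n)$. We show that every procedure has worst-case risk at least $G/4$. This suffices, because lemma 1 gives

$$\omega_s\big(\tau/4,1/(4n)\big)\ge\tfrac14\,\omega_s(\tau,1/n).$$

We may assume that the estimate lies between $\inf\varphi$ and $\sup\varphi$.

*A random distribution.* Let $\nu_\beta$ be the law of $(C_s,p)$ given $B=\beta$, and put $\nu=(\nu_0+\nu_1)/2$. Let $a_\beta(C_s)\in[0,2]$ be the ratio of the marginal laws of $C_s$ under $\nu_\beta$ and $\nu$.

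Divide $[0,1]$ into $N$ equal cells. In scenario $\beta$, independently for each cell $i$, draw a label $C_s(i)$ from its $\nu$-marginal and then draw $p(i)$ from $\nu_\beta(\cdot\mid C_s(i))$. If $a_\beta(C_s(i))=0$, use a fixed element of $\mathcal C$ for $p(i)$. Call this the *base law* of a cell. Weighting the base law by $a_\beta$ gives $\nu_\beta$.

Put $\bar a=N^{-1}\sum_ia_\beta(C_s(i))$. Define $P$ by giving $W$ the density $a_\beta(C_s(i))/\bar a$ on cell $i$, and setting $p_w=p(i)$ there. If $\bar a=0$, use any law in the model. As $N\to\infty$,

$$\bar a\to1,\qquad\Psi(P)\to\psi_\beta:=E\{\varphi(p)\mid B=\beta\}\qquad\text{in probability}.$$

*An ideal experiment.* Choose an ordered list of $n$ distinct cells uniformly. Give these cells independent pairs $(C_s,p)$ from $\nu_\beta$, and give all other cells independent pairs from the base law. In each chosen cell, draw $W$ uniformly and $X$ from that cell's $p$.

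On the event that the observations fall in distinct cells, the actual joint law of the cells and the sample has density

$$\bar a^{-n}\,N(N-1)\cdots(N-n+1)/N^n$$

with respect to the ideal law. This density tends to one in probability under the ideal law. The total variation distance between the two experiments therefore tends to zero, and we work in the ideal one.

*A learner.* Let $\epsilon=\min_t\tau_t/8$. Given a query at stage $t$, define the *planned fit* at a point $w$ of cell $i$ to be the first index whose regret under $q_t(C_t(i))$ is at most $\epsilon$. The learner returns the planned fit if its excess risk is at most $\tau_t$. Otherwise it returns any valid fit.

Consider the run in which planned fits are always returned. Its query at stage $t$ is determined by the sample, the seed and the labels $C_{t-1}(i)$, $i\le N$. Condition on all of these. The unobserved cells remain independent, and each follows the base law given its label $C_{t-1}(i)$.

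Let $\bar r_i\in[0,1]$ be the regret of the planned fit under $p(i)$, averaged over $w$ in cell $i$. The excess risk of the planned fit is

$$\frac1{N\bar a}\sum_ia_\beta(C_s(i))\,\bar r_i.$$

Let $v_t(C_{t-1})$ be the supremum in the definition of $V_t$. Under $\nu$, the conditional mean regret of the planned fit given $C_{t-1}$ is at most $v_t(C_{t-1})+\epsilon$, for each fixed loss. Regrets are nonnegative and $\nu_\beta\le2\nu$. So the summand of an unobserved cell has conditional mean at most $2\{v_t(C_{t-1}(i))+\epsilon\}$.

The summands lie in $[0,2]$, and only $n$ cells are observed. Also $N^{-1}\sum_iv_t(C_{t-1}(i))\to V_t$ in probability. By Chebyshev's inequality, the excess risk is at most

$$2V_t+2\epsilon+o_P(1)\le\tfrac34\tau_t+o_P(1).$$

Hence all planned fits are valid with probability tending to one. The same holds for any fixed finite number of queries per stage. When all planned fits are valid, the actual and planned runs coincide.

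*Testing.* The estimate in the planned run is the same function of the sample, the seed and the labels $C_s(1),\dots,C_s(N)$ in both scenarios. The seed, the observed locations and the unobserved labels have the same law in both. The observed pairs $(C_s,X)$ are independent of these and i.i.d. from $\lambda_\beta$. The total variation distance between the scenarios is therefore at most

$$\Big\{n\sum_{c,x}\big(\sqrt{\lambda_1(c,x)}-\sqrt{\lambda_0(c,x)}\big)^2\Big\}^{1/2}\le\sqrt{n\Delta}\le\tfrac12.$$

Since $|\hat\psi-\psi_0|+|\hat\psi-\psi_1|\ge G$, the average of the two risks is at least $G/4-o(1)$. Let $N\to\infty$. $\square$

### App3. Proof of theorem 2

Suppose that $\varphi=\gamma+b(H_1-H_2)$, where $H_j$ is the Bayes risk of $\ell_j$. Then $\operatorname{Lip}(\varphi)\le2b$.

Submit the loss $\{\ell_1(\theta_1)+\ell_2(\theta_2)\}/2$, and report $\gamma+bP_n(\ell_1-\ell_2)$ evaluated at the fit. The two excess risks are nonnegative and sum to at most $2\tau$, so the absolute bias is at most $2b\tau$. The standard deviation is at most $b/\sqrt n$. Hence $\Gamma(\varphi)\le2b$.

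For the converse, suppose that $\Gamma=\Gamma(\varphi)$ and $\operatorname{Lip}(\varphi)$ are finite. Letting $n\to\infty$ in theorem 1 gives $\omega_1(\tau,0)\le16\Gamma\tau$ for all $\tau>0$.

Take finitely supported probabilities $\sigma_i$ on $\mathcal C$, with means $u_i\in\mathcal C$, and finitely many convex weights $w_i$. Form a comparison in which $C_1=i$ with probability $w_i$, independently of $B$. Given $i$, set $p=u_i$ for one value of $B$ and draw $p\sim\sigma_i$ for the other. Choose the assignment that contributes nonnegatively to $G$. Then $\Delta=0$ and $V_1=\frac12\max_H\sum_iw_iJ_H(\sigma_i)$, where $J_H(\sigma_i)=H(u_i)-\int H\,d\sigma_i$. It follows that

$$\sum_iw_i\Big|\int\varphi\,d\sigma_i-\varphi(u_i)\Big|\le8\Gamma\max_H\sum_iw_iJ_H(\sigma_i).$$

By (S), a single $H$ satisfies $|\int\varphi\,d\sigma-\varphi(u)|\le8\Gamma J_H(\sigma)$ for all such $\sigma$. Thus $F=\varphi+8\Gamma H$ is concave on $\mathcal C$. It is Lipschitz with constant $b=\operatorname{Lip}(\varphi)+8\Gamma$. If $b=0$, then $\varphi$ is constant and there is nothing to prove.

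Extend $F$ to the hyperplane $\sum_xq(x)=1$ by

$$\tilde F(q)=\sup_{p\in\mathcal C}\Big\{F(p)-\frac b2\sum_x|p(x)-q(x)|\Big\}.$$

This extension is concave and has the same Lipschitz bound. At each $p\in\mathcal C$ it has a supporting affine function $q\mapsto qv_p$, with $pv_p=F(p)$ and $\max v_p-\min v_p\le b$.

The values of $F$ lie in an interval of length $b$. So all entries of all the $v_p$ lie in one interval $[\gamma,\gamma+3b]$. Therefore $F=\gamma+3bH_1$ on $\mathcal C$ for some $H_1\in\mathcal H$. With $H_2=\{8\Gamma/(3b)\}H\in\mathcal H$, we obtain $\varphi=\gamma+3b(H_1-H_2)$. $\square$

### App4. Proof of theorem 3

(i) Take the nested losses $\ell_t$ of theorem 1 and put $\eta=\tau/4$. Submit the single $[0,1]$-valued loss

$$\ell(\theta_1,\dots,\theta_s)=\frac12\sum_{t=1}^s\eta^{t-1}\ell_t(\theta_t;\theta_1,\dots,\theta_{t-1}).$$

Let $r$ be its regret. Replacing $\theta_t$ by a nearly optimal value for $\ell_t$ leaves the earlier terms unchanged. It raises the later terms by at most $\frac12\sum_{j>t}\eta^{j-1}\le\eta^t$. Hence, for every $p$ and every index,

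$$r\ge\tfrac12\eta^{t-1}r_t-\eta^t.$$

A fit with excess risk at most $\eta^s$ therefore has excess risk at most $2\eta^{s-t+1}+2\eta\le\tau$ for each $\ell_t$. Step 4 of App2 now gives

$$R_1(\eta^s,n)\le\omega_s(\tau,1/n)\le16R_s(\tau,n).$$

(ii) Let $J=m^s-1$ and $\mathcal X=\{0,1\}^J$. Let $\mathcal C$ consist of the laws under which the first $j$ bits are fixed and the rest are uniform, for $0\le j\le J$. Let $\varphi$ be the parity of $j$.

Revealing uniform bits one at a time gives a martingale along which $\varphi$ alternates. Since $1/(2J)\le m^{-s}$, lemma 1(ii) and theorem 1 give the lower bound.

For the upper bound, attach the following loss to a threshold $k$. The action is either to abstain, at loss $1/4$, or to guess the first $k$ bits of $X$, at loss 0 if the guess is right and 1 otherwise. If $j\ge k$, abstaining has regret $1/4$. If $j<k$, every guess has regret at least $1/4$.

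At stage $t$, average these losses over the $m-1$ thresholds that determine the $t$th base-$m$ digit of $j$, given the leading digits already decoded at $w$. Decode the digit as the number of guesses made. A wrong pattern of abstentions has regret at least $1/(4m)$. So $j$ is decoded correctly outside a set of covariates of probability at most $4sm\tau$. The sample mean of the decoded parity has the stated risk. $\square$

### App5. Proofs of theorem 4 and corollary 1

With $Q_{K+1}=Y$, the recursion for $U_k$ gives

$$U_k=I_{k-1}Q_k+\sum_{j=k}^K\rho_k\cdots\rho_j\,I_j(Q_{j+1}-Q_j).$$

Hence $|U_k|\le2K\kappa$ and $|\mathcal L|\le K(1+4K\kappa)+3\Lambda K\kappa^2\le17K^3\kappa^4$. This proves the stated bound.

Write $\dot Q_k=Q_k-Q_{k,0}$ and $\dot\rho_k=\rho_k-\rho_{k,0}$. For a bounded function $f$ of $S_k$, put

$$\mathcal B_k(f)=Pf\,(U_k-I_{k-1}Q_{k,0}),\qquad\mathcal B_{K+1}=0.$$

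We have the identity

$$U_k-I_{k-1}Q_{k,0}=I_{k-1}\dot Q_k+\rho_kI_k(Q_{k+1,0}-Q_k)+\rho_k(U_{k+1}-I_kQ_{k+1,0}).$$

Given $S_k$, the first term has the same mean as $\rho_{k,0}I_k\dot Q_k$. The second has the same mean as $-\rho_kI_k\dot Q_k$. Therefore

$$\mathcal B_k(f)=-PfI_k\dot\rho_k\dot Q_k+\mathcal B_{k+1}(f\rho_k).$$

Iterate this recursion and use the product bounds. For $|f|\le1$, the Cauchy–Schwarz inequality and $4K\kappa xy\le x^2+\Lambda y^2$ give

$$|\mathcal B_k(f)|\le\kappa\sum_j\|\dot Q_j\|_j\|\dot\rho_j\|_j\le\frac{e(\theta)}{4K}.\tag{14}$$

Next,

$$
\begin{aligned}
P\{I_kQ_k^2-2Q_kU_{k+1}\}&=\|\dot Q_k\|_k^2-\|Q_{k,0}\|_k^2-2\mathcal B_{k+1}(Q_k),\\
P\{I_k\rho_k^2-2I_{k-1}\rho_k\}&=\|\dot\rho_k\|_k^2-\|\rho_{k,0}\|_k^2.
\end{aligned}
$$

It follows that

$$\mathcal E(\theta)=e(\theta)-2\sum_k\mathcal B_{k+1}(Q_k),\qquad PU_1-\Psi(P)=\mathcal B_1(1).$$

Together with (14), this gives (7). By (7), both minima in (8) are attained at $\theta_0$, which proves (8).

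For the last assertion, (7) makes the bias $o_P(n^{-1/2})$ and gives $e(\hat\theta)=o_P(1)$. Since $P(I_k=1\mid S_k)>0$, each component of $\hat\theta$ converges to its true value in $P$-measure. By boundedness, $P\{U_1(\hat\theta)-U_1(\theta_0)\}^2=o_P(1)$. Chebyshev's inequality, applied conditionally on $\hat\theta$, completes the proof of the theorem.

For the upper bound in the corollary, apply (8) with $W$ constant to each of the two terms of (1), and rescale the losses to $[0,1]$. Because $\mathcal H$ is convex, $\|\cdot\|_{\mathcal H}$ is subadditive. So $\|\varphi\|_{\mathcal H}$ is at most an absolute constant times $\kappa^4$. Now use theorem 2 and $R_s\le R_1$.

For the lower bound, take $Z$ constant and $Y=0$ whenever $A=0$. Let $p'$ have $p'(A=1)=2/3$ and $Y=1$ whenever $A=1$. Let $p''$ have $p''(A=1)=1/3$ and $Y=0$ always. Put $u=(p'+p'')/2$. These three laws lie in $\mathcal C$, and

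$$\varphi(p')=1,\qquad\varphi(p'')=0,\qquad\varphi(u)=2/3.$$

We use two comparisons.

- Let every $C_t$ indicate an event of probability $\tau$ that is independent of $B$. On this event with $B=0$, choose $p$ uniformly from $\{p',p''\}$. Otherwise set $p=u$. Then $V_t\le\tau$, $\Delta=0$ and $G=\tau/6$.
- Let $C_t=p\in\{p',p''\}$, with $\Pr(p=p'\mid B)=\{1+(2B-1)h\}/2$ and $h=(2n)^{-1/2}$. Then $V_t=0$, $\Delta=2h^2=1/n$ and $G=h$.

Hence $\omega_s(\tau,1/n)\ge(\tau+n^{-1/2})/12$, and theorem 1 applies. $\square$

## Appendix B

This appendix proves theorem 5. In both constructions, $A$ is a fair coin independent of $(L,Z,Y)$.

**Part (i).** For $q\in\{2,3\}$ and $d\ge3$, consider the matrix whose rows and columns are indexed by the nonzero vectors of $\mathbb F_q^d$, with entries $I(\langle l,z\rangle=0)$. We need three properties of these matrices.

1. Every row and column has the same proportion of ones, namely $(q^{d-1}-1)/(q^d-1)$. This lies in $[3/7,1/2)$ for $q=2$ and in $[4/13,1/3)$ for $q=3$.

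2. The maps $(l,z)\mapsto(gl,cg^{-\top}z)$, with $g$ invertible and $c\ne0$, preserve the matrix. They act transitively on its ones and on its zeros. To see this, regard $z$ as a linear form. If $z(l)\ne0$, rescale so that $z(l)=1$, and take the basis consisting of $l$ and a basis of $\ker z$. If $z(l)=0$, extend $l$ to a basis of $\ker z$ and add a vector on which $z$ equals one. In each case the pair takes a fixed standard form.

3. Every $a\times b$ zero-one matrix $M$ is a submatrix when $d\ge a+b$. Use the rows $e_i$, $i\le a$, and the columns $\sum_i(1-M_{ij})e_i+e_{a+j}$, $j\le b$.

Fix $J$. Working backwards with property 3, choose such matrices $M_J,\dots,M_0$ so that $M_j$ contains a copy of $M_{j+1}$. Use $q=2$ for even $j$ and $q=3$ for odd $j$. Let $\pi_j$ be the proportion of ones in $M_j$. Then $|\pi_j-\pi_{j-1}|\ge3/7-1/3=2/21$.

Let $L$ and $Z$ index the rows and columns of $M_0$, and set $Y=M_0(L,Z)$. Generate nested random copies of $M_0,M_1,\dots,M_J$ as follows. Inside the current copy of $M_j$, move the fixed copy of $M_{j+1}$ by a uniformly chosen map from property 2.

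Let $p_j$ spread mass $1/2$ uniformly over the ones of the $j$th copy and mass $1/2$ uniformly over its zeros. By transitivity, $(p_j)$ is a martingale.

By property 1, the marginals of $L$ and $Z$ under $p_j$ are uniform on the rows and columns of the $j$th copy. Hence $\varphi(p_j)=\pi_j$. On that copy, the ratio of the product of the marginals to the joint law is $2\pi_j$ or $2(1-\pi_j)$. Outside it, both laws vanish. So (10) holds.

Choose $J$ with $1/(2J)\le(\tau/4)^s$. Theorem 3(i), theorem 1 and lemma 1(ii) give

$$R_s(\tau,n)\ge\frac1{16}\cdot\frac1{16}\cdot\frac2{21}>\frac1{3000}.$$

**Part (ii).** Let $L$ and $Z$ be independent and uniform on $\{-1,1\}^d$, and set $Y=I(\sum_jL_jZ_j>0)$. For $j=1,\dots,d$, reveal information in two steps. First reveal a sign $\xi_j$ that equals $L_jZ_j$ with probability $2/3$, using independent noise. Then reveal $(L_j,Z_j)$. The conditional laws of $X$ form a martingale with $2d$ steps. On their supports, the ratio of the product of the marginals to the joint law is $1$, $3/4$ or $3/2$. So (10) holds.

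Revealing $\xi_j$ changes neither marginal, and so leaves $\varphi$ unchanged. At the next step, $L_jZ_j=1$ with conditional probability $1/2+\xi_j/6$. The absolute conditional drift of $\varphi$ at that step is therefore one sixth of the conditional probability that $\sum_{i\ne j}L_iZ_i=0$. Its expectation is

$$\frac16\binom{d-1}{(d-1)/2}2^{-(d-1)}\ge\frac1{6\sqrt{2d}}.$$

Lemma 1(ii) gives $\omega_1(1/(4d),0)\ge1/(12\sqrt{2d})$. By concavity, $\omega_1(\tau,0)\ge\tau\sqrt d/(3\sqrt2)$ for $\tau\le1/(4d)$. Since $48\sqrt2<68$, theorem 1 completes the proof. $\square$
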